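# LEARNING-AUGMENTED APPROXIMATION SCHEMES FOR $k$-MEDIAN OF ARBITRARY FLATS WITH NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-median of flats problem asks for $k$ points minimizing the total distance to $n$ affine subspaces of dimension at most $\Delta$ in $\mathbb R^d$. It includes clustering of lines, clustering with missing entries, and mixed linear regression, and it is NP-hard to approximate within any factor. We show that very weak predicted labels confine this hardness to a small part of the input. Suppose that each label independently agrees with a hidden clustering with a known probability $\gamma>0$, and is uniformly random otherwise. In polynomial time, our algorithm sets aside $\mathrm{poly}(k,\Delta,1/\varepsilon,1/\gamma)$ flats, a number independent of $n$ and $d$. With constant probability, it serves all other flats with $k$ centers at no more than $1+\varepsilon$ times the cost of the hidden clustering. The same bound holds for the entire input if the true labels of the flats set aside are revealed. Without those labels, it can be reached for the entire input in time $(k/\gamma)^{k\,\mathrm{poly}(\Delta,1/\varepsilon)}$ times a polynomial. No stability, separation or cluster size assumption is used. If up to $b$ further labels are changed adversarially, with $b$ known, the number of flats set aside grows by a factor $b+1$.

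## 1 INTRODUCTION

Center-based clustering usually treats an observation as a point. Many observations, however, only confine a point to an affine subspace, or *flat*. A flat can pass close to two centers that are far apart, so arguments based on the triangle inequality break down. Even deciding whether $k$ points can meet $n$ given lines in the plane is NP-hard (Megiddo & Tamir, 1982). This rules out every finite approximation ratio.

Predicted labels are a natural way around this barrier. Anonymous (n.d.) introduced them for the $k$-median of lines problem, and stated a $(1+O(\alpha))$-approximation at label error rate $\alpha<1/2$. That work is our starting point. Its running time contains a factor $9^d$, and its analysis assumes $\alpha$-stability, which postulates the missing triangle inequality for the relevant centers. The underlying question therefore remains: what can labels achieve when the triangle inequality really fails?

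We answer this question for independent label noise, for flats of every dimension and orientation. For example, let $k$ be large and let 99% of the labels be wrong. A polynomial-time algorithm can still cluster all but $\mathrm{poly}(k,\Delta)$ flats at nearly optimal cost, however large $n$ is.

Table 1: Results for clustering flats. A dagger marks the $k$-means objective. Our rows have $b=0$ and constant failure probability.

| Input | Labels | Guarantee | Time | Reference |
|:--|:--|:--|:--|:--|
| Lines† | none | $1+\varepsilon$ | $f(k,d,\varepsilon)\,n\log n$ | Marom & Feldman (2019) |
| Axis-parallel flats† | none | $1+\varepsilon$ | $2^{\mathrm{poly}(k,\Delta,1/\varepsilon)}nd$ | Cho & Oh (2021) |
| Lines, $\alpha$-stable | error rate $\alpha$ | $1+O(\alpha)$ | $\tilde O(9^dn/(1-2\alpha)^2)$ | Anonymous (n.d.) |
| Any flats | random noise | $1+\varepsilon$, with $\mathrm{poly}(k,\Delta,\frac1\varepsilon,\frac1\gamma)$ flats set aside or queried | polynomial | Theorem 1 |
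| Any flats | random noise | $1+\varepsilon$ | $(k/\gamma)^{k\,\mathrm{poly}(\Delta,1/\varepsilon)}\cdot\mathrm{poly}$ | Theorem 2 |

**The learning-augmented setting.** Let $k\ge2$. There is a hidden clustering $\sigma:[n]\to[k]$, and $\tau$ denotes its cost with the best centers. If $\sigma$ is optimal then $\tau$ is the optimum, but $\sigma$ may be arbitrary. A *$(\gamma,b)$-predictor* generates labels in two stages.

1. Independently for each $i$, the label is $\sigma(i)$ with probability $\gamma$, and uniform in $[k]$ otherwise.
2. An adversary, who sees everything except the algorithm's coins, changes at most $b$ labels.

The algorithm knows $\gamma$ and $b$. The error model of Anonymous (n.d.) is covered by $\gamma=1$ and $b=\alpha n$.

### 1.1 MOTIVATION

**Computer vision and missing data.** A camera ray gives a line, and a record with $\Delta$ missing entries gives a $\Delta$-dimensional flat. In both cases most flats of a cluster can be nearly parallel. The few others then determine the center, and the algorithm has to find out whose labels matter.

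**Mixed linear regression.** The residual $|\langle x,c\rangle-y|$ equals $\|x\|$ times the distance from $c$ to a hyperplane. Fitting $k$ linear models under absolute loss is therefore the weighted case $\Delta=d-1$. Deciding whether zero loss is possible is NP-hard already for $k=2$ (Yi et al., 2014). This application needs a running time polynomial in $\Delta$.

### 1.2 OUR CONTRIBUTIONS

- We give a filter that uses noisy labels to bound the distance functions of almost all flats of a hidden cluster by one norm. That norm is small at the cluster's unknown center.
- We show that the labels can be reused adaptively, with no dependence on $n$ or $d$ in the number of flats set aside.
- We compute nearly optimal centers from label statistics by convex optimization, without recovering individual labels.

Write $\mathrm{cost}(X,C)$ for the cost of serving the flats indexed by $X$ from their nearest centers in $C$. Let $L$ be the bit length of the rational input. Section 2 specifies the model of computation.

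**Theorem 1.** *Let $\varepsilon,\theta\in(0,1)$. There are a number $P=\mathrm{poly}(k,\Delta,1/\varepsilon,1/\gamma,1/\theta)$ and a randomized algorithm with running time $\mathrm{poly}(L,P)$ that, given weighted flats of dimension at most $\Delta$ and a $(\gamma,b)$-predictor, does the following with probability at least $1-\theta$.*

*(a) It finds a set $U\subseteq[n]$ with $|U|\le(b+1)P$, and $k$ centers $\hat C$ with $\mathrm{cost}([n]\setminus U,\hat C)\le(1+\varepsilon)\tau$.*

*(b) If it is then told $\sigma(i)$ for all $i\in U$, it finds $k$ centers $\hat C$ with $\mathrm{cost}([n],\hat C)\le(1+\varepsilon)\tau$.*

*In expectation it reads at most $P\log^3(2n)$ predicted labels.*

**Theorem 2.** *In the same setting, and without any true labels, one can find $k$ centers with $\mathrm{cost}([n],\hat C)\le(1+\varepsilon)\tau$, with probability at least $1-\theta$, in time*
$$\big((b+1)P\big)^{O(k(\Delta+1)^9/\varepsilon^8)}\cdot\mathrm{poly}(L).$$

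For $b=0$ and fixed $\Delta,\varepsilon,\gamma,\theta$, this time is $k^{O(k)}\mathrm{poly}(L)$. A routine reduction shows that the labels are needed in Theorem 1, and that exponential dependence on $k$ is needed in Theorem 2.

**Proposition 3.** *The following hold already for lines, with $\sigma$ optimal.*

*(a) Without labels, no polynomial-time algorithm meets the guarantee of Theorem 1(a) with $|U|\le\mathrm{poly}(k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Under the randomized Exponential Time Hypothesis, there is a constant $\gamma>0$ for which no algorithm with a $(\gamma,0)$-predictor achieves a finite ratio on the entire input in time $2^{o(k)}\mathrm{poly}(L)$.*

The degree of $P$ is large and we have not optimized it. For a constant fraction of adversarial errors, Theorem 1 is informative only when $\alpha<1/P$, and it is incomparable with the statement of Anonymous (n.d.).

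### 1.3 RELATED WORK

**Clustering of lines and flats.** Gao et al. (2008) and Lee & Schulman (2013) studied the center objective. Marom & Feldman (2019) constructed coresets for lines. Eiben et al. (2021) gave a singly exponential approximation scheme for $k$-means of axis-parallel flats, and Cho & Oh (2021) made its running time linear in $n$. Both schemes learn centers coordinate by coordinate. We know of no published scheme with time $2^{\mathrm{poly}(k,\Delta,1/\varepsilon)}\mathrm{poly}(L)$ for arbitrarily oriented flats with $\Delta\ge2$, with or without labels.

**Learning-augmented clustering.** For points, Ergun et al. (2022) and Nguyen et al. (2023) treat adversarial label errors. The closest result to ours is that of Gamlath et al. (2022), who obtain a $(1+o(1))$-approximation for $k$-means of points from randomly perturbed labels when clusters are sufficiently large. Ailon et al. (2018) use same-cluster queries, and Bateni et al. (2024) combine a noisy oracle with a few exact queries. All of these works concern points in a metric space.

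**Borrowed techniques.** Several of our ingredients adapt known ideas.

- Estimating statistics from noisy labels follows Kearns (1998). Rescaling the data first follows Blum et al. (1998).
- Our filter combines the leverage-reducing reweighting of Cohen et al. (2015) with spectral filtering from robust statistics (Diakonikolas et al., 2016).
- Removing half of the input in each round follows Mettu & Plaxton (2004).
- Rounding statistics to a random grid, so that they do not depend on the sample, follows Impagliazzo et al. (2022).
- Lemma 12 adapts Lewis weight sampling (Cohen & Peng, 2015).

## 2 PRELIMINARIES

Logarithms are binary. The notation $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix. For $K\succeq0$, let $\|z\|_K=(z^\top Kz)^{1/2}$. If $K$ is singular, we work on its range. Throughout, $D=6\Delta+10$.

**Definition 1** (the $k$-median of flats problem). *The input consists of flats $F_1,\dots,F_n\subseteq\mathbb R^d$ of dimension at most $\Delta$, with weights $\kappa_i>0$. Put $f_i(c)=\kappa_i\,\mathrm{dist}(c,F_i)$ and $\mathrm{cost}(X,C)=\sum_{i\in X}\min_{c\in C}f_i(c)$. The task is to minimize $\mathrm{cost}([n],C)$ over sets $C$ of $k$ points.*

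The flats and the numbers $\kappa_i^2$ are given by rationals. Running times of our algorithms count arithmetic operations and comparisons on reals, with square roots, eigendecompositions and uniform samples from $[0,1]$ as primitives.

Choose $o_i\in F_i$, and let $\Pi_i$ be the orthogonal projection whose kernel is the direction space of $F_i$. We identify a center $c$ with $z=(c,1)$, and extend $f_i$ to $\mathbb R^{d+1}$ by $f_i(c,u)=\kappa_i\|\Pi_i(c-uo_i)\|$. Then $f_i$ is a seminorm, and $f_i(z)^2=z^\top Q_iz$ for a rational matrix $Q_i\succeq0$.

The next lemma contains the geometric facts that make our bounds independent of $d$.

**Lemma 4.** *For each $i$ in a set $S$, let $A_i$ be a positive multiple of $Q_i$.*

*(a) There are $t_i\ge0$ with $\sum_it_i\le D$ and $A_i\preceq t_i\sum_{l\in S}A_l$.*

*(b) Suppose $A_i\preceq K$ for all $i\in S$. One can compute vectors $\phi_i$ with $\|\phi_i\|^2\le D$, and a linear map $\Lambda$ into symmetric matrices, such that $\Lambda\phi_i=K^{-1/2}A_iK^{-1/2}$ and $\|\Lambda\phi\|\le\|\phi\|$ for every $\phi$ (see Appendix A.1 for the proof).*

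**Lemma 5.** *In the setting of Lemma 4(b), let $0<\eta\le1$. Define, for $y\in\mathbb R^S$,*
$$g_i(z)=\big(z^\top A_iz+\eta^2\|z\|_K^2\big)^{1/2},\qquad \|y\|_*=\sup_{\|z\|_K>0,\ \|h\|_K\le1}\ \sum_{i\in S}y_i\langle\nabla g_i(z),h\rangle .$$
*Then $\|y\|_*\le2\|y\|_1$. If the $y_i$ are independent with mean zero, then $\mathbb E\|y\|_*\le16\sqrt D\,\eta^{-3}(\sum_i\mathbb Ey_i^2)^{1/2}$ (see Appendix A.2 for the proof).*

**Lemma 6.** *There is a computable $\beta=2^{\mathrm{poly}(L)}$ such that, for every $X\subseteq[n]$, the function $\sum_{i\in X}f_i(c)$ has a minimizer with $\|(c,1)\|\le\beta$, and its minimum is either $0$ or at least $1/\beta$ (see Appendix A.3 for the proof).*

Fix such a minimizer $z_j^*=(c_j^*,1)$ for each hidden cluster $\sigma^{-1}(j)$. Let $v_i=f_i(z^*_{\sigma(i)})$, so that $\tau=\sum_iv_i$.

## 3 THE LEARNING-AUGMENTED ALGORITHM FOR THE $k$-MEDIAN OF FLATS PROBLEM

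### 3.1 OVERVIEW OF THE ALGORITHM

Noisy labels give an unbiased estimate of the cost function of cluster $j$. This estimate is useless as it stands, because flats of other clusters can be arbitrarily far from $c_j^*$ and cause unbounded variance.

We therefore run a filter for each $j$. It keeps most of cluster $j$, and only flats that are fairly close to $c_j^*$. A coarse run of the filter gives half of the flats a default cluster. A fine run loses so few flats that sending these to their default clusters costs only about $\varepsilon\tau$. We then recurse on the other half, and stop when too few flats remain for reliable statistics. Those flats form $U$.

We assume $\varepsilon\le1/8$ and prove ratio $1+8\varepsilon$. Rescaling $\varepsilon$ gives the theorems. Let $\zeta(\delta)=\delta^3/(1536D^2)$, and set
$$\delta_1=\frac1{2k},\qquad\zeta_1=\zeta(\delta_1),\qquad\delta_2=\frac{\varepsilon\zeta_1^{3/2}}{6k^2},\qquad\zeta_2=\zeta(\delta_2),\qquad\eta=\frac{\varepsilon\zeta_2^{3/2}}{12k},$$
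$$C_0=\frac{144kD^{5/2}}{\delta_2\zeta_2^3}+\frac{16k\sqrt D}{\eta^4},\qquad P=\Big\lceil\Big(\frac{13C_0}{\gamma\theta}\Big)^2\Big\rceil,\qquad\xi=\frac{\varepsilon}{(4n+k)\beta^2}.$$

---

**Algorithm 1** Layers

---

1. $R_1\leftarrow[n]$ and $t\leftarrow1$.
2. **While** $N_t:=|R_t|>(b+1)P$:
   - Read the label of each $i\in R_t$ independently with probability $p_t=\min\{1,P\log^2(2n)/N_t\}$.
   - For $j\in[k]$ and $a\in\{1,2\}$, let $(S^a_{tj},K^a_{tj})\leftarrow\mathrm{Filter}(R_t,j,\delta_a)$.
   - $G_t\leftarrow\bigcup_jS^1_{tj}$, $\ R_{t+1}\leftarrow R_t\setminus G_t$, and $t\leftarrow t+1$.
3. $U\leftarrow R_t$.
4. Compute the centers as in Section 3.4.

---

All uses of the labels have the following form. In round $t$, we choose sets $J_i\subseteq[k]$ and would like to know the *true vector* $x_i=\mathbf 1[\sigma(i)\in J_i]$. Let $\ell_i$ be the predicted label, and let $\chi_{ti}$ indicate that it was read in round $t$. The *estimate* of $x$ is
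$$y_i=\frac{\chi_{ti}}{p_t}\,w_i,\qquad\text{where}\quad w_i=\frac1\gamma\Big(\mathbf 1[\ell_i\in J_i]-(1-\gamma)\frac{|J_i|}k\Big).\tag{1}$$
Note that $|w_i|\le1/\gamma$. Before the adversary acts, $w_i$ has mean $x_i$.

### 3.2 FILTERING ONE CLUSTER

The filter asks adaptive questions about the same labels. We round the answers so that they are likely to equal those computed from the true labels.

**Lemma 7.** *Let $|S|\le N$, let $\|\phi_i\|^2\le D$ for $i\in S$, and let $0<\zeta<1$. There is a polynomial-time map $\mathrm{Round}$ on $\mathbb R^S$, depending on a random shift, with the following properties for every $x\in\{0,1\}^S$.*

*(a) For every shift, $\|\mathrm{Round}(x)-\sum_ix_i\phi_i\|\le\zeta N$.*

*(b) Let $y$ be independent of the shift, with $\mathbb E|\langle y-x,e\rangle|\le\nu\sqrt N$ for every fixed unit vector $e$. Then $\Pr[\mathrm{Round}(y)\ne\mathrm{Round}(x)]\le4D^{3/2}\nu/\zeta^3$.*

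*Proof.* Let $V$ be the matrix with columns $\phi_i$, so $\|V\|_F^2\le DN$. Let $e_1,\dots,e_r$ be its right singular vectors with singular value above $\zeta\sqrt N/2$. Then $r\le4D/\zeta^2$. Let $[\cdot]$ round to the nearest point of a uniformly shifted grid of spacing $s=\zeta\sqrt{N/D}$, and put
$$\mathrm{Round}(x)=\sum_{l\le r}[\langle x,e_l\rangle]\,Ve_l .$$
Since $\|x\|\le\sqrt N$, dropping the other singular vectors causes error at most $\zeta N/2$. The vectors $Ve_l$ are orthogonal, so rounding causes error at most $s\|V\|_F/2\le\zeta N/2$. This proves (a). Two reals $u,u'$ round differently with probability at most $|u-u'|/s$. A union bound over $l$ proves (b). $\square$

---

**Algorithm 2** $\mathrm{Filter}(R,j,\delta)$

---

Let $N=|R|$, $\mu=\delta/(2D)$ and $\zeta=\zeta(\delta)=\delta\mu^2/384$. Let $y$ be the estimate (1) for $J_i=\{j\}$.

1. $S\leftarrow R$, and $\omega_i\leftarrow1$ for all $i$.
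2. $M\leftarrow\xi^2I+\sum_{i\in S}\omega_iQ_i$ and $K\leftarrow2M/(\mu N)$.
3. **If** $\omega_iQ_i\not\preceq K$ for some $i\in S$, halve one such $\omega_i$ and go to step 2.
4. Let $B_i=K^{-1/2}\omega_iQ_iK^{-1/2}$, and take $\phi_i,\Lambda$ from Lemma 4(b). With a fresh shift, set $\hat Y\leftarrow\Lambda\,\mathrm{Round}(y|_S)$.
5. **If** $\hat Y+\xi^2K^{-1}\succeq2\zeta N\,I$, **return** $(\{i\in S:\omega_i=1\},K)$.
6. Choose a unit vector $u$ with $u^\top(\hat Y+\xi^2K^{-1})u<2\zeta N$. Delete from $S$ every $i$ with $u^\top B_iu\ge\mu/8$, and go to step 2.

---

All ties are broken by fixed rules. The *ideal run* of Algorithm 1 uses the same shifts as the actual run, but applies Round to the true vector $x$ in place of $y$. It depends only on the flats, on $\sigma$, and on the shifts.

**Lemma 8.** *Let $X=R\cap\sigma^{-1}(j)$. In the ideal run, Filter takes polynomial time and calls Round at most $18D/\delta$ times. Its output $(S',K)$ satisfies:*

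*(a) $Q_i\preceq K$ for all $i\in S'$;*

*(b) $|X\setminus S'|\le\delta N$;*

*(c) $\|z\|_K\le\sqrt{2/\zeta}\,(q(z)+\xi\|z\|)$ for every $z$. Here $q(z)$ is the $\lceil\zeta N/2\rceil$-th largest value of $f_i(z)$ over $i\in X$, or $0$ if $X$ has fewer elements.*

*Proof.* The matrix $M$ only decreases in the semidefinite order, and $M\succeq\xi^2I$. When step 3 halves $\omega_i$, the matrix $M^{-1/2}\omega_iQ_iM^{-1/2}$ has an eigenvalue above $2/(\mu N)$. Thus $\det M$ is multiplied by at most $1-1/(\mu N)\le1-1/n$. Since $\log(1/\xi)$ is polynomial, so is the number of halvings.

At step 4 we have $0\preceq B_i\preceq I$ and
$$\xi^2K^{-1}+\sum_{i\in S}B_i=\frac{\mu N}2I.\tag{2}$$
Let $Y=\sum_{i\in S\cap X}B_i$. Lemmas 4(b) and 7(a) give $\|\hat Y-Y\|\le\zeta N$.

At step 6, therefore, $u^\top Yu+\xi^2u^\top K^{-1}u<3\zeta N$, and both terms are nonnegative. By (2),
$$\sum_{i\in S}u^\top B_iu\ge\mu N/2-3\zeta N\ge\mu N/4.$$
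The terms below $\mu/8$ contribute at most $\mu N/8$, and every term is at most $1$. Hence at least $\mu N/8$ indices are deleted. So step 6 occurs at most $8/\mu$ times, and Round is called at most $8/\mu+1\le18D/\delta$ times.

Part (a) follows from step 3.

For (b), the bound $u^\top Yu<3\zeta N$ shows that each deletion step removes at most $24\zeta N/\mu$ members of $X$. The total is at most $192\zeta N/\mu^2=\delta N/2$. Next consider an index in the final set $S$ with $\omega_i<1$. After its last halving we had $\omega_iQ_i\not\preceq M/(\mu N)$, and this persists as $M$ decreases. Its coefficient in Lemma 4(a) thus exceeds $1/(\mu N)$. There are at most $D\mu N=\delta N/2$ such indices, which proves (b).

For (c), the stopping test gives $Y+\xi^2K^{-1}\succeq\zeta NI$. Equivalently, for all $z$,
$$\zeta N\|z\|_K^2\le\xi^2\|z\|^2+\sum_{i\in S\cap X}\omega_if_i(z)^2 .$$
Fewer than $\zeta N/2$ indices of $X$ have $f_i(z)>q(z)$, and by step 3 each contributes at most $\|z\|_K^2$. Every other index contributes at most $q(z)^2$. Hence $\frac{\zeta N}2\|z\|_K^2\le\xi^2\|z\|^2+Nq(z)^2$, which implies (c). $\square$

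By Lemma 8(b), the ideal run has $N_{t+1}\le k\delta_1N_t=N_t/2$. It therefore has at most $\log(2n)$ rounds. We abort the actual run if a round fails to halve $N_t$, or if a filter exceeds its bound on calls to Round. With this rule, Algorithm 1 always builds its layers in polynomial time, and it reads at most $P\log^3(2n)$ labels in expectation.

### 3.3 REPAIRING THE CLUSTERING AND CONTROLLING THE NOISE

The following objects are defined for any run. For $i\in G_t$, let $\mathrm{home}(i)$ be the least $j$ with $i\in S^1_{tj}$. Put
$$T_{tj}=\{i\in G_t:\ \mathrm{home}(i)=j\ \text{ or }\ i\in S^2_{tj}\},\qquad K_{tj}=K^1_{tj}+K^2_{tj},$$
$$\rho_j(z)=\eta\sum_tN_t\|z\|_{K_{tj}} .$$
Then $Q_i\preceq K_{tj}$ for all $i\in T_{tj}$.

For $i\in G_t$, define $r_i(j)=j$ if $i\in T_{tj}$, and $r_i(j)=\mathrm{home}(i)$ otherwise. The *repaired clustering* of $[n]\setminus U$ is $\sigma'(i)=r_i(\sigma(i))$. Note that $i\in T_{t,\sigma'(i)}$ always holds. The algorithm knows the maps $r_i$, although it does not know $\sigma'$.

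**Lemma 9.** *Let $\bar\tau=\tau+n\xi\beta$. In the ideal run,*
$$\sum_{i\notin U}f_i(z^*_{\sigma'(i)})\le\sum_{i\notin U}v_i+\varepsilon\bar\tau\qquad\text{and}\qquad\sum_j\rho_j(z_j^*)\le\varepsilon\bar\tau .$$

*Proof.* For $0<s\le n$, let $v(s)$ be the $\lceil s\rceil$-th largest of $v_1,\dots,v_n$. This function is nonincreasing and has integral $\tau$. For $\zeta\in\{\zeta_1,\zeta_2\}$, the intervals $(\zeta N_t/4,\zeta N_t/2]$ are disjoint as $t$ varies. Hence $\sum_tN_t\,v(\zeta N_t/2)\le4\tau/\zeta$.

In the filter for cluster $j$ in round $t$, we have $q(z_j^*)\le v(\zeta N_t/2)$. Lemma 8(c) and $\sum_tN_t\le2n$ now give, for each $j$ and $a$,
$$\sum_tN_t\|z_j^*\|_{K^a_{tj}}\le\sqrt{2/\zeta_a}\,\big(4\tau/\zeta_a+2n\xi\beta\big)\le6\zeta_a^{-3/2}\bar\tau .\tag{3}$$

If $i\in G_t$ and $\sigma'(i)\ne\sigma(i)$, then $i\notin S^2_{t,\sigma(i)}$. By Lemma 8(b) there are at most $k\delta_2N_t$ such indices. Each is sent to its home, where by Lemma 8(a) it costs at most $\sum_j\|z_j^*\|_{K^1_{tj}}$. By (3), their total cost over all rounds is at most $6k^2\delta_2\zeta_1^{-3/2}\bar\tau=\varepsilon\bar\tau$.

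Finally, (3) and $\zeta_2\le\zeta_1$ give $\sum_j\rho_j(z_j^*)\le12k\eta\zeta_2^{-3/2}\bar\tau=\varepsilon\bar\tau$. $\square$

Lemma 9 lets us aim for $\sigma'$ instead of $\sigma$, and tolerate an estimation error of size $\rho_j$. We now show that the labels achieve this accuracy.

For each $t$ and $j$, take $J_i=r_i^{-1}(j)$ for $i\in T_{tj}$. Let $x^{tj}$ and $y^{tj}$ be the corresponding true vector and estimate, so that $x_i^{tj}=\mathbf 1[\sigma'(i)=j]$. Let $g_i^{tj}$ and $\|\cdot\|_{*,tj}$ be as in Lemma 5, with $A_i=Q_i$ and $K=K_{tj}$.

**Lemma 10.** *With probability at least $1-\theta$, the actual run produces the same sets and matrices as the ideal run, and $\|y^{tj}-x^{tj}\|_{*,tj}\le\eta N_t$ for all $t,j$.*

*Proof.* All objects below belong to the ideal run. Generate $\chi_{ti}$ by comparing $p_t$ with an independent uniform variable, shared by both runs. These variables and the labels are independent of the shifts. Put
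$$\nu_t=\frac1\gamma\Big(\frac2{\sqrt{p_tN_t}}+\sqrt{\frac b{N_t}}\Big).$$
The sizes $N_t$ at least halve in each round and exceed $(b+1)P$, so $\sum_tN_t^{-1/2}\le3.5/\sqrt{(b+1)P}$. Also $(p_tN_t)^{-1/2}\le N_t^{-1/2}+1/(\sqrt P\log(2n))$. For every outcome of the shifts, therefore,
$$\sum_t\nu_t\le\frac{13}{\gamma\sqrt P}\le\frac\theta{C_0}.\tag{4}$$

Fix sets $J_i$ on a fixed subset of $R_t$. Let $w^\circ$ be the vector $w$ of (1) before the adversary acts, and write
$$y-x=(y-w)+(w-w^\circ)+(w^\circ-x).$$
Given the labels, the first vector has independent centered coordinates of variance at most $1/(\gamma^2p_t)$. The third has independent centered coordinates of variance at most $1/\gamma^2$. The second has at most $b\le N_t$ nonzero coordinates, each of magnitude at most $1/\gamma$. By Cauchy–Schwarz and Lemma 5, respectively,
$$\mathbb E|\langle y-x,e\rangle|\le\nu_t\sqrt{N_t}\quad\text{for every fixed unit vector }e,\tag{5}$$
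$$\mathbb E\|y^{tj}-x^{tj}\|_{*,tj}\le16\sqrt D\,\eta^{-3}\nu_tN_t .\tag{6}$$

Consider a call to Round in round $t$ of the ideal run, and condition on the earlier shifts. This fixes the data of the call. By (5) and Lemma 7(b), the probability that $x$ and $y$ round differently is at most $4D^{3/2}\nu_t/\zeta_2^3$. Round $t$ has at most $36kD/\delta_2$ calls.

Next, condition on all shifts. By (6) and Markov's inequality, the probability that $\|y^{tj}-x^{tj}\|_{*,tj}>\eta N_t$ for some $j$ is at most $16k\sqrt D\,\eta^{-4}\nu_t$.

By (4) and the definition of $C_0$, all these failure events together have probability at most $\theta$. If none occurs, induction over the calls shows that the two runs coincide. $\square$

### 3.4 COMPUTING THE CENTERS

The estimates $y_i^{tj}$ can be negative, so the estimated cost need not be convex. Its gradients nevertheless give usable cutting planes once we add the gradient of $\rho_j$.

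**Lemma 11.** *Assume the event of Lemma 10. Given weights $\lambda_{ij}\in[0,4n]$ for $i\in U$ and $j\in[k]$, let $H_j=\sum_{i\in U}\lambda_{ij}f_i$. In polynomial time one can find $\hat C=\{\hat c_1,\dots,\hat c_k\}$ with*
$$\mathrm{cost}([n]\setminus U,\hat C)+\sum_jH_j(\hat c_j)\le\sum_{i\notin U}v_i+\sum_jH_j(c_j^*)+4\varepsilon\tau+\varepsilon/\beta .$$

*Proof.* Fix $j$, and define the seminorms
$$\Phi_0=H_j+\sum_{i\notin U:\,\sigma'(i)=j}f_i,\qquad\Phi=H_j+\sum_t\sum_{i\in T_{tj}}x_i^{tj}g_i^{tj},\qquad\Psi=\Phi+2\rho_j .$$
Since $f_i\le g_i^{tj}\le f_i+\eta\|\cdot\|_{K_{tj}}$, we have $\Phi_0\le\Phi\le\Phi_0+\rho_j$.

For $z=(c,1)$, the algorithm can compute
$$\Gamma(z)=\partial H_j(z)+\sum_t\sum_{i\in T_{tj}}y_i^{tj}\nabla g_i^{tj}(z)+\nabla\rho_j(z),$$
where $\partial H_j(z)$ is any subgradient. By Lemma 10, $\Gamma(z)$ is the sum of a subgradient of $\Phi+\rho_j$ at $z$ and an error $e$ with $|\langle e,h\rangle|\le\rho_j(h)$ for all $h$.

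A subgradient $u$ of a seminorm $\mathcal N$ at $z$ satisfies $\langle u,z\rangle=\mathcal N(z)$ and $\langle u,h\rangle\le\mathcal N(h)$. Hence
$$\langle\Gamma(z),z\rangle\ge\Phi(z)\qquad\text{and}\qquad\langle\Gamma(z),h\rangle\le\Psi(h)\ \text{ for all }h.\tag{7}$$

Run the ellipsoid method in $\mathbb R^d$, starting from the ball of radius $\beta+1$ about the origin. At the current center $c$, with $z=(c,1)$, keep the halfspace
$$\{c':\langle\Gamma(z),(c',1)\rangle\le\langle\Gamma(z),z\rangle\}.$$
If the first $d$ coordinates of $\Gamma(z)$ vanish, stop. In that case $\langle\Gamma(z),z\rangle=\langle\Gamma(z),z_j^*\rangle\le\Psi(z_j^*)$.

Suppose this never happens. The Lipschitz constant of $\Psi$ is at most $2^{\mathrm{poly}(L,P)}$. Thus $\Psi\le\Psi(z_j^*)+\xi$ on a ball of radius $2^{-\mathrm{poly}(L,P)}$ around $c_j^*$. After polynomially many steps the ellipsoid has smaller volume than this ball, so some step cuts off a point $c'$ of the ball. At that step, (7) gives
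$$\langle\Gamma(z),z\rangle<\langle\Gamma(z),(c',1)\rangle\le\Psi(z_j^*)+\xi .$$

In either case, let $\hat c_j$ be the visited center with the least value of $\langle\Gamma(z),z\rangle$. By (7),
$$\Phi_0(\hat c_j)\le\Psi(z_j^*)+\xi\le\Phi_0(z_j^*)+3\rho_j(z_j^*)+\xi .$$
Sum over $j$ and apply Lemma 9. The total excess is at most $4\varepsilon\bar\tau+k\xi\le4\varepsilon\tau+\varepsilon/\beta$. $\square$

We finish with a *cleanup* step. Assign each flat that is to be served to its nearest center. If the flats assigned to a center have a common point, move the center there. This never increases the cost. By Lemma 6, it turns any cost below $1/\beta$ into $0$.

*Proof of Theorem 1.* The bound on $|U|$ is the stopping rule, and the number of labels read was bounded after Lemma 8. Assume the event of Lemma 10.

For (a), apply Lemma 11 with $\lambda=0$. For (b), apply it with $\lambda_{ij}=\mathbf 1[\sigma(i)=j]$. In each case the cost in question is at most $(1+4\varepsilon)\tau+\varepsilon/\beta$. If $\tau>0$, then $\tau\ge1/\beta$ by Lemma 6, so the cost is at most $(1+5\varepsilon)\tau$. If $\tau=0$, cleanup gives cost $0$. $\square$

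### 3.5 EXTENSION TO THE ENTIRE INPUT WITHOUT QUERIES

Trying all $k^{|U|}$ labelings of $U$ already removes the queries. To make the exponent nearly linear in $k$, we guess only a small weighted subset of each cluster.

**Lemma 12.** *For every nonempty $X\subseteq U$ there are weights $\lambda_i$, $i\in X$, such that for all $z$,*
$$\Big|\sum_{i\in X}\lambda_if_i(z)-\sum_{i\in X}f_i(z)\Big|\le\varepsilon\sum_{i\in X}f_i(z).$$
*Only $O(D^9/\varepsilon^8)$ weights are nonzero, and these are powers of two in $[1,2|U|]$ (see Appendix A.4 for the proof).*

*Proof of Theorem 2.* Run Algorithm 1. There are $(|U|+2)^{O(D^9/\varepsilon^8)}$ weight vectors on $U$ of the form in Lemma 12, counting the zero vector. For every $k$-tuple of them, divide the weights by $1-\varepsilon$, apply Lemma 11, and clean up using all $n$ flats. Return the centers with the least value of $\mathrm{cost}([n],\cdot)$.

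Assume the event of Lemma 10. One tuple approximates the sets $U_j=U\cap\sigma^{-1}(j)$, and for this tuple
$$\sum_{i\in U_j}f_i\le H_j\le(1+3\varepsilon)\sum_{i\in U_j}f_i .$$
Lemma 11 then gives $\mathrm{cost}([n],\hat C)\le(1+7\varepsilon)\tau+\varepsilon/\beta$. As in the proof of Theorem 1, the cost after cleanup is at most $(1+8\varepsilon)\tau$. The running time follows from $|U|\le(b+1)P$. $\square$

## 4 LIMITS OF PREDICTED LABELS

*Proof of Proposition 3.* Take a Vertex Cover instance with $m$ edges and budget $k\le m$. Represent the vertices by standard basis vectors, and each edge by the line through its endpoints. Two distinct lines can meet only at a shared endpoint. So the optimal cost is $0$ exactly when there is a cover of size at most $k$.

(a) Repeat every line more often than the permitted size of $U$. The lines outside $U$ can then be served at cost $0$ exactly when such a cover exists.

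(b) By the hypothesis and the sparsification lemma (Impagliazzo et al., 2001), there is a rational $c\in(0,1)$ such that Vertex Cover has no bounded-error algorithm with time $O(2^{cm})$. Let $\gamma=c/4$, and suppose that the clustering algorithm exists, with success probability $2/3$.

Mark each edge with probability $\gamma$, and give the unmarked edges uniform labels. Abort if more than $2\gamma m$ edges are marked, which has probability $o(1)$. Then try every way of choosing one endpoint of each marked edge that uses at most $k$ vertices. For each choice, name the chosen vertices by a uniformly random injection into $[k]$, label the marked edges accordingly, and run the algorithm up to its time bound. Accept if some run returns cost $0$.

This never accepts a no-instance. In a yes-instance, fix a cover and an assignment of each edge to an endpoint in the cover. One of the choices agrees with this assignment. Apart from the abort, its labels are distributed as those of a $(\gamma,0)$-predictor for a zero-cost clustering with randomly named clusters. We therefore accept with probability at least $2/3-o(1)$, in time $2^{cm/2+o(m)}$. This is a contradiction. $\square$

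## 5 CONCLUSIONS

With independent label noise of known rate, all but $\mathrm{poly}(k,\Delta,1/\varepsilon,1/\gamma)$ flats can be clustered in polynomial time at nearly the cost of the hidden clustering, with no geometric assumption. The remaining flats can be set aside, queried, or handled by enumeration. Two questions remain open. Can the number of flats set aside be made nearly linear in $k\Delta$? Does a similar theorem hold when each flat has its own unknown noise rate?

## REFERENCES

- N. Ailon, A. Bhattacharya, R. Jaiswal, A. Kumar. Approximate clustering with same-cluster queries. ITCS, 2018.
- Anonymous. Learning-augmented algorithm for $k$-median of lines clustering. Manuscript, n.d.
- M. Bateni, P. Dharangutte, R. Jayaram, C. Wang. Metric clustering and MST with strong and weak distance oracles. COLT, 2024.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
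- K. Cho, E. Oh. Linear-time approximation scheme for $k$-means clustering of affine subspaces. arXiv:2106.14176, 2021.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- E. Eiben, F. Fomin, P. Golovach, W. Lochet, F. Panolan, K. Simonov. EPTAS for $k$-means clustering of affine subspaces. SODA, 2021.
- J. Ergun, Z. Feng, S. Silwal, D. Woodruff, S. Zhou. Learning-augmented $k$-means clustering. ICLR, 2022.
- B. Gamlath, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Approximate cluster recovery from noisy labels. COLT, 2022.
- J. Gao, M. Langberg, L. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. Discrete Comput. Geom., 2008.
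- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- E. Lee, L. Schulman. Clustering affine subspaces: hardness and algorithms. SODA, 2013.
- Y. Marom, D. Feldman. $k$-means clustering of lines for big data. NeurIPS, 2019.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- N. Megiddo, A. Tamir. On the complexity of locating linear facilities in the plane. Oper. Res. Lett., 1982.
- R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.
- T. Nguyen, A. Chaturvedi, H. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. ICLR, 2023.
- X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014.

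# A MISSING PROOFS

## A.1 PROOF OF LEMMA 4

Write $A_i=a_i\bar Q_i$, where $\bar Q_i=Q_i/\kappa_i^2$ is the form of the unweighted squared distance.

(a) Let $W=\sum_ia_i$ and $H=\sum_ia_i\Pi_i$. Let $c_0$ minimize $E(c)=\sum_ia_i\,\mathrm{dist}(c,F_i)^2$. Then $E(c_0+u)=E(c_0)+u^\top Hu$.

The matrix $WI-H$ is positive semidefinite with trace at most $\Delta W$. Hence $H$ has at most $2\Delta$ eigenvalues $\lambda_l$ in $(0,W/2)$. Let $e_l$ be corresponding orthonormal eigenvectors.

Decompose $u=u_0+u_1+u_2$, where $u_0\in\ker H$, $u_1$ lies in the span of the $e_l$, and $u_2$ lies in the remaining eigenspaces. Every $\Pi_i$ annihilates $u_0$. Thus, for $c=c_0+u$,
$$a_i\,\mathrm{dist}(c,F_i)^2\le3a_i\big(\mathrm{dist}(c_0,F_i)^2+\|\Pi_iu_1\|^2+\|u_2\|^2\big).$$
Cauchy–Schwarz gives $\|\Pi_iu_1\|^2\le(\sum_l\|\Pi_ie_l\|^2/\lambda_l)\,u_1^\top Hu_1$. Also $\|u_2\|^2\le(2/W)\,u_2^\top Hu_2$. The right side above is therefore at most $t_iE(c)$, where
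$$t_i=3a_i\Big(\frac{\mathrm{dist}(c_0,F_i)^2}{E(c_0)}+\sum_l\frac{\|\Pi_ie_l\|^2}{\lambda_l}+\frac2W\Big).$$
The first term is omitted if $E(c_0)=0$. Summing gives $\sum_it_i\le3(1+2\Delta+2)\le D$. The inequality between quadratic forms extends from vectors $(c,1)$ to all of $\mathbb R^{d+1}$ by scaling and continuity.

(b) Let $J=\mathrm{diag}(I_d,0)$. The matrix $\bar Q_i-J$ annihilates every vector $(c,0)$ with $c$ orthogonal to $o_i$ and to the direction space of $F_i$. So it has rank at most $\Delta+2$, and any difference $\bar Q_i-\bar Q_l$ has rank at most $2\Delta+4$.

Choose $l$ with $a_l$ largest. Put $B_i=K^{-1/2}A_iK^{-1/2}$, $s_i=a_i/a_l\le1$ and $E_i=B_i-s_iB_l$. Then $E_i$ has rank at most $2\Delta+4$. It is a difference of two matrices between $0$ and $I$, so $\|E_i\|\le1$.

Define $\phi_i=\sqrt2\,(s_i,E_i)$, with the Frobenius norm on the second component. Then $\|\phi_i\|^2\le2(2\Delta+5)\le D$. The map $\Lambda(s,E)=(sB_l+E)/\sqrt2$ sends $\phi_i$ to $B_i$, and $\|\Lambda(s,E)\|\le(|s|+\|E\|_F)/\sqrt2\le\|(s,E)\|$. $\square$

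## A.2 PROOF OF LEMMA 5

Since $g_i$ is a seminorm, $|\langle\nabla g_i(z),h\rangle|\le g_i(h)\le2\|h\|_K$. This gives the first claim.

For the second claim we use the vector contraction inequality of Maurer (2016). Let $\psi_i:\mathbb R^2\to\mathbb R$ be $G$-Lipschitz, let $a_i,a_i'$ be real functions of a parameter $p$, and let $s_i,s_i'$ be independent uniform signs. Then
$$\mathbb E\sup_p\sum_is_i\,\psi_i(a_i(p),a_i'(p))\le\sqrt2\,G\ \mathbb E\sup_p\sum_i\big(s_ia_i(p)+s_i'a_i'(p)\big).$$

Change variables so that $K=I$, and put $Z_i=\Lambda\phi_i+\eta^2I$. The gradient of $g_i$ is invariant under positive scaling of $z$, so we may take $\|z\|=1$. Then
$$\langle\nabla g_i(z),h\rangle=\psi(h^\top Z_iz,\ z^\top Z_iz),\qquad\text{where}\quad\psi(a,a')=a/\sqrt{a'} .$$
The arguments lie in $[-2,2]\times[\eta^2,2]$, where $\psi$ is $\sqrt2\eta^{-3}$-Lipschitz. Extend $\psi$ to the plane by projecting onto this rectangle.

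Symmetrization gives $\mathbb E\|y\|_*\le2\,\mathbb E\|(s_iy_i)_i\|_*$. Condition on $y$ and discard the indices with $y_i=0$. Apply Maurer's inequality with $\psi_i(\cdot)=y_i\psi(\cdot/y_i)$, which has the same Lipschitz constant as $\psi$, and with arguments $y_ih^\top Z_iz$ and $y_iz^\top Z_iz$. This yields
$$\mathbb E\|y\|_*\le8\eta^{-3}\,\mathbb E\Big\|\sum_is_iy_iZ_i\Big\|\le8\eta^{-3}\Big(\mathbb E\Big\|\sum_is_iy_i\phi_i\Big\|+\mathbb E\Big|\sum_is_iy_i\Big|\Big).$$
By second moments, the last bracket is at most $(\sqrt D+1)(\sum_i\mathbb Ey_i^2)^{1/2}$. $\square$

## A.3 PROOF OF LEMMA 6

Write $\sum_{i\in X}f_i(c)^2=e+(c-c_0)^\top H(c-c_0)$, where $e\ge0$, $c_0$ and $H\succeq0$ are rational with bit length $\mathrm{poly}(L)$. If $e=0$, the minimum of $\sum_{i\in X}f_i$ is $0$. Otherwise it is at least $\sqrt e\ge2^{-\mathrm{poly}(L)}$.

Translation along $\ker H$ changes no $f_i$ with $i\in X$. So there is a minimizer $c$ with $c-c_0$ in the range of $H$. It satisfies
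$$(c-c_0)^\top H(c-c_0)\le\Big(\sum_{i\in X}f_i(c)\Big)^2\le\Big(\sum_{i\in X}f_i(c_0)\Big)^2\le ne.$$
The nonzero eigenvalues of $H$ are at least $2^{-\mathrm{poly}(L)}$, so $\|c\|\le2^{\mathrm{poly}(L)}$. $\square$

## A.4 PROOF OF LEMMA 12

Let $F=\sum_{i\in X}f_i$. Start with every $\omega_i$ equal to the least power of two that is at least $|U|$, and maintain $M=\sum_{i\in X}\omega_iQ_i$. While some $i$ has $\omega_i^2Q_i\not\preceq2M$, halve $\omega_i$. A weight of at most $2$ is never halved, so the process stops with all $\omega_i\ge1$.

Since $M$ only decreases, every halved index ends with $\omega_iQ_i\not\preceq M/(2\omega_i)$. By Lemma 4(a), these indices contribute at most $2D$ to $\sum_i1/\omega_i$. The others contribute at most $1$. Hence $\sum_i1/\omega_i\le3D$.

Put $K=2M$ and $A_i=\omega_i^2Q_i\preceq K$. Then
$$\|z\|_K^2=2\sum_i\omega_if_i(z)^2\le2\|z\|_K\,F(z),$$
so $\|z\|_K\le2F(z)$.

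Let $r$ be a power of two. Independently for each $i$, set $\lambda_i=1/\pi_i$ with probability $\pi_i=\min\{1,r/\omega_i\}$, and $\lambda_i=0$ otherwise. The expected number of nonzero weights is at most $3Dr$. The variables $y_i=(\lambda_i-1)/\omega_i$ are independent and centered, with $\sum_i\mathbb Ey_i^2\le3D/r$ and $\mathbb E\|y\|_1\le6D$.

Apply Lemma 5 with smoothing parameter $\eta'=\varepsilon/(72D)$. We have $\langle\nabla g_i(z),z\rangle=g_i(z)$ and $|g_i(z)-\omega_if_i(z)|\le\eta'\|z\|_K$. Therefore, for all $z$,
$$\Big|\sum_i(\lambda_i-1)f_i(z)\Big|\le\big(\|y\|_*+\eta'\|y\|_1\big)\,\|z\|_K .$$
This also holds when $\|z\|_K=0$, since then every $f_i(z)$ vanishes.

The bracket has expectation at most $16\sqrt3\,D\,\eta'^{-3}r^{-1/2}+\varepsilon/12$. This is at most $\varepsilon/6$ for some $r=O(D^8/\varepsilon^8)$. By Markov's inequality, with probability at least $1/3$ the bracket is at most $\varepsilon/2$ and at most $9Dr$ weights are nonzero. Since $\|z\|_K\le2F(z)$, any such outcome proves the lemma. $\square$
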